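\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Lin}{\mathcal{L}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\Rv}{\mathcal{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\jac}{\mathrm{Jac}}
\newcommand{\cljac}{\mathrm{Jac}^c}
\newcommand{\xs}{x^{\star}}
\newcommand{\ys}{y^{\star}}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\gra}{gra}
\DeclareMathOperator{\ri}{ri}

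\begin{document}

\title{Differentiating Solutions to Parametric Monotone Inclusions\\ under an Error Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that a linear error bound suffices to differentiate the solutions of a parametric monotone inclusion with path differentiable data. No strong monotonicity or strong regularity is assumed, and the generalized Jacobians of the problem may contain singular matrices. A unique solution is path differentiable, and implicit differentiation gives a conservative Jacobian once the matrices whose inverse exceeds an explicit threshold in norm are discarded. This holds for every step size and every choice of conservative Jacobians of the data. When solutions are not unique and the error bound is locally uniform, each solution lies on a globally defined path differentiable branch of solutions, and every path differentiable quantity that is constant on the solution sets obeys an adjoint formula. The results apply to convex problems with quadratic growth and to degenerate quadratic programs. They fail for every H\"older error bound with exponent less than one.
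\end{abstract}

\noindent\textbf{Keywords.} Monotone inclusion, error bound, metric subregularity, quadratic growth, implicit differentiation, conservative Jacobian, Lipschitz selection.

\smallskip
\noindent\textbf{AMS subject classifications.} 47H05, 49J52, 49J53, 49K40, 54C65, 90C31.

\section{Introduction}

Let $S(\theta)$ be the set of solutions to the inclusion
\begin{equation}\label{eq:P}\tag{$\mathcal P$}
0\in\A_\theta(x)+\B_\theta(x),
\end{equation}
in which $\theta$ is a parameter, $\A_\theta\colon\R^n\rightrightarrows\R^n$ is maximal monotone, and $\B_\theta\colon\R^n\to\R^n$ is monotone and locally Lipschitz. For any $\gamma>0$, the solutions are the fixed points of the forward-backward map $x\mapsto\Rv_{\gamma\A_\theta}(x-\gamma\B_\theta(x))$, where $\Rv$ denotes the resolvent. Formal differentiation of the fixed point equation gives a linear system $M\dot x=N\dot\theta$. Since the data are nonsmooth, there is a whole set of pairs $(N,M)$ at each solution. We ask when these pairs yield a conservative Jacobian in the sense of \cite{BP}, that is, a generalized derivative that may be used in the chain rule.

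Bolte, Pauwels and Silveti-Falls \cite{BPS} proved the following for path differentiable data. Suppose that $\B_\theta$ is $\beta$-Lipschitz, one of the two operators is $\alpha$-strongly monotone, $\gamma<2\alpha/(\alpha+\beta)^2$, and the pairs $(N,M)$ are built from Clarke Jacobians. Then every $M$ is invertible and the matrices $M^{-1}N$ form a conservative Jacobian of the solution. They also gave convex problems with quadratic growth for which some $M$ is singular, and presented these as an obstruction to going beyond strong convexity. We show that the obstruction can be removed. Our hypothesis is the error bound
\[
\dist(x,S(\theta))\le\kappa\,\dist\big(0,\A_\theta(x)+\B_\theta(x)\big)
\]
near the solutions, with $\kappa$ locally bounded. We first describe the closest earlier results.

\paragraph{Variational analytic methods}
The classical hypothesis for the sensitivity analysis of \eqref{eq:P} is Robinson's strong regularity \cite{Rob80}. Wachsmuth \cite{Wac} proves directional differentiability when $\B_\theta$ is locally strongly monotone. For smooth $\B$ and unparametrized $\A$, Smulansky, Hoheisel and Nghia \cite[Proposition 3.6]{SHN} obtain Lipschitz continuity and semismoothness of the solution under a coderivative condition that amounts to strong regularity. Gfrerer and Outrata \cite{GO} compute semismooth derivatives of a given continuous branch of solutions; see also \cite[Theorem 2.13 and Corollary 2.14]{GKO}. Their result does not need monotonicity, but it requires all limiting linearizations to be nonsingular. Example~\ref{ex:three} satisfies our hypothesis and violates each of these conditions at every parameter.

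\paragraph{Nonsmooth implicit differentiation}
The implicit function theorem of \cite{BLPS}, on which \cite{BPS} rests, asks for the invertibility of all matrices in a convex conservative Jacobian. The analyses of iterative and approximate implicit differentiation in \cite{BPV,GPS} assume a contraction. We use none of these theorems.

\paragraph{Nonunique solutions}
For twice differentiable problems, implicit differentiation with a pseudo-inverse has been studied under Morse--Bott and Polyak--\L ojasiewicz conditions \cite{AM,XLC}. Conservative gradients of the optimal value of a definable problem are available without uniqueness \cite{Pau,BPT}. Lipschitz selections of convex-valued maps are classical \cite{AF,Shv,FS}, and definable ones are constructed in \cite{PR} for maps with affine values. We need selections that are path differentiable, for data that need not be definable.

\paragraph{Our approach}
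Along an absolutely continuous curve of solutions, $M\dot x=N\dot\theta$ holds almost everywhere for all pairs $(N,M)$. One well-conditioned pair at each point therefore determines $\dot x$, and the other pairs can be ignored. The difficulty is to prove that such a pair exists. We do so by a volume comparison that uses monotonicity, which shows that some $M$ inherits the error bound (Proposition~\ref{prop:lin}). For nonunique solutions we also need curves of solutions. These come from a selection theorem for path differentiable maps (Proposition~\ref{prop:sel}).

\paragraph{Main results}
Theorem~\ref{thm:main} contains the differentiation theorem of \cite{BPS} and extends it in three ways.
\begin{enumerate}
\item Strong monotonicity is replaced by the error bound. For convex minimization, quadratic growth is enough (Theorem~\ref{thm:growth}).
\item The step size $\gamma$ and the conservative Jacobians of the data are arbitrary. In particular, those produced by automatic differentiation are allowed.
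\item Solutions may be nonunique. Under a locally uniform error bound, a path differentiable branch passes through each solution, and quantities that do not depend on the choice of solution have an explicit conservative Jacobian.
\end{enumerate}
The error bound is also necessary for path differentiability of a unique solution when the parameters include additive perturbations (Proposition~\ref{prop:nec}). Neither its exponent nor the local boundedness of its constant can be relaxed (Proposition~\ref{prop:sharp}).

\subsection{Organization of the Paper}
Section~\ref{sec:back} collects preliminary facts. Section~\ref{sec:mono} proves the main theorem. Section~\ref{sec:opt} treats convex optimization and the sharpness of the hypotheses, and Section~\ref{sec:app} treats primal-dual problems. Section~\ref{sec:conc} lists what remains open. Two auxiliary lemmas are proved in the appendix.

\section{Background}\label{sec:back}

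\paragraph{Notation}
Vectors carry the Euclidean norm and matrices the operator norm. The closed ball with center $x$ and radius $r\ge0$ is $\ball(x,r)$. The relative interior of a convex set $Q$ is $\ri Q$, and its \emph{direction space} is the span of $Q-Q$. The Moore--Penrose inverse of $M$ is $M^\dagger$. We write $\jac_f$ for the Jacobian of $f$ and $\cljac_f$ for its Clarke Jacobian \cite{Cla}. Recall that a continuous map $f$ on a convex open set is $L$-Lipschitz as soon as its Dini derivatives satisfy
\begin{equation}\label{eq:dini}
\limsup_{h\downarrow0}\frac{\|f(x+hw)-f(x)\|}{h}\le L\|w\|\quad\text{for all }x,w.
\end{equation}

\subsection{Monotone operators}
We use the following facts from \cite{BC}. If $\A$ is maximal monotone, then $\A^{-1}(0)$ is closed and convex, the resolvent $\Rv_\A=(\Id+\A)^{-1}$ is defined everywhere, and both $\Rv_\A$ and $2\Rv_\A-\Id$ are nonexpansive. If $\B\colon\R^n\to\R^n$ is continuous and monotone, then $\B$ and $\A+\B$ are maximal monotone.

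\begin{lemma}\label{lem:deg}
Let $G,G'\colon\R^n\to\R^n$ be continuous, with $G$ monotone and $G(\bar w)=0$. If $\|G'-G\|<\|G\|$ on a sphere centered at $\bar w$, then $G'$ has a zero inside this sphere.
\end{lemma}
\begin{proof}
On the sphere, $G\neq0$ and $\langle(1-t)G(w)+t(w-\bar w),w-\bar w\rangle>0$ for $0<t\le1$. By homotopy invariance, the Brouwer degree of $G$ at $0$ is one, and so is that of $G'$.
\end{proof}

\subsection{Conservative calculus and path differentiability}

\begin{definition}[Conservative Jacobian \cite{BP}]
Let $f\colon O\to\R^m$ be locally Lipschitz on an open set $O\subset\R^q$. Let $\J_f\colon O\rightrightarrows\R^{m\times q}$ be locally bounded, with nonempty values and a graph closed in $O\times\R^{m\times q}$. We call $\J_f$ \emph{conservative} for $f$ if, for each absolutely continuous curve $c$ in $O$ and almost every $t$,
\[
\tfrac{d}{dt}f(c(t))=J\dot c(t)\quad\text{for all }J\in\J_f(c(t)).
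\]
When such a $\J_f$ exists, $f$ is \emph{path differentiable}.
\end{definition}

We need the following properties from \cite{BP}. A locally Lipschitz map is path differentiable if and only if its Clarke Jacobian is conservative. This property is local and can be checked componentwise. It holds for $C^1$ maps and for locally Lipschitz semialgebraic maps. The formal chain rule, applied to conservative Jacobians, gives a conservative Jacobian of the composition. Finally,
\begin{equation}\label{eq:ae}
\J_f(x)=\{\jac_f(x)\}\quad\text{for almost every }x.
\end{equation}

\begin{lemma}\label{lem:flat}
Let $\J_f$ be conservative for $f\colon O\times\R^n\to\R^m$. Suppose that, for some $\theta\in O$, the map $f(\theta,\cdot)$ is constant on a convex set $Q$ with direction space $E$. For almost every $x\in\ri Q$, relative to the Lebesgue measure of the affine hull of $Q$, all $[C\ D]\in\J_f(\theta,x)$ satisfy $DE=\{0\}$. For every $x\in Q$, at least one of them does.
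\end{lemma}
\begin{proof}
The restrictions $D|_E$ form a conservative Jacobian for the restriction of $f(\theta,\cdot)$ to the affine hull of $Q$. The first claim is \eqref{eq:ae} for this restriction. The second follows by density, since $\J_f$ is locally bounded with closed graph.
\end{proof}

\section{Solutions to monotone inclusions}\label{sec:mono}

\subsection{Regularity assumptions and Lipschitz reformulations}

The regularity required of the data is the same as in \cite{BPS}.

\begin{assumption}[Path differentiability]\label{ass}
The set $\Theta\subset\R^p$ is open and $\gamma>0$. For each $\theta\in\Theta$, the operator $\A_\theta$ is maximal monotone, $\B_\theta\colon\R^n\to\R^n$ is monotone, and $S(\theta)\ne\emptyset$. The maps $T(\theta,z)=\Rv_{\gamma\A_\theta}(z)$ and $\B(\theta,x)=\B_\theta(x)$ are path differentiable on $\Theta\times\R^n$. We fix arbitrary conservative Jacobians $\J_T$ and $\J_\B$ for them.
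\end{assumption}

The set $S(\theta)$ is closed and convex, and we denote its direction space by $E(\theta)$. The graph $\gra S$ is the zero set of the residual
\[
\res(\theta,x)=x-T(\theta,x-\gamma\B_\theta(x)).
\]
Let $\Lin(\theta,x)$ be the set of pairs
\begin{equation}\label{eq:NM}
(N,M)=\big(U-\gamma VW,\ \Id-V(\Id-\gamma Z)\big)
\end{equation}
with $[U\ V]\in\J_T(\theta,x-\gamma\B_\theta(x))$ and $[W\ Z]\in\J_\B(\theta,x)$. By the chain rule, the matrices $[-N\ \ M]$ form a conservative Jacobian of $\res$.

\begin{definition}[Error bound property]\label{def:eb}
Let $O\subset\Theta\times\R^n$ be open and $\kappa,\beta>0$. The triple $(O,\kappa,\beta)$ is \emph{admissible} if $\B$ is $\beta$-Lipschitz with respect to $x$ on $O$ and if, for each $(\theta,\bar x)\in O\cap\gra S$,
\begin{equation}\label{eq:eb}
\dist(x,S(\theta))\le\kappa\|v\|\quad\text{for all }v\in\A_\theta(x)+\B_\theta(x)
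\end{equation}
holds for $x$ in a neighborhood of $\bar x$. This neighborhood may depend on $(\theta,\bar x)$.

Problem \eqref{eq:P} has the \emph{error bound property} if the sets $O$ of admissible triples cover $\gra S$. The property is \emph{uniform} if the triples of the cover can be chosen so that \eqref{eq:eb} holds for all $(\theta,x)\in O$.
\end{definition}

Thus the error bound property is metric subregularity of $\A_\theta+\B_\theta$ at its zeros, with a locally bounded modulus. Set
\begin{equation}\label{eq:K0}
K_0(\kappa,\beta)=3n(1+\gamma\beta)\,\tilde\kappa,\qquad\text{where }\tilde\kappa=1+\kappa(\beta+1/\gamma).
\end{equation}
A \emph{threshold} is a continuous function $K\colon\Theta\times\R^n\to(0,\infty)$ such that every $(\theta,x)\in\gra S$ lies in the set $O$ of some admissible triple with $K_0(\kappa,\beta)\le K(\theta,x)$. Under the error bound property a threshold exists: combine the constants $K_0$ of a cover by a partition of unity. If the same $\kappa,\beta$ work everywhere, any constant $K\ge K_0(\kappa,\beta)$ is a threshold.

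The next lemma gathers known facts about the residual. Part (a) identifies it with the Douglas--Rachford residual of \cite{LM} after a change of variables, as in \cite{PSB}. For (b) and (c), compare \cite{DL}.

\begin{lemma}\label{lem:res}
Let Assumption~\ref{ass} hold.
\begin{enumerate}
\item[(a)] For fixed $\theta$, the map $\Phi=\Id+\gamma\B_\theta$ is a locally Lipschitz bijection with nonexpansive inverse, and $G=\res(\theta,\Phi^{-1}(\cdot))$ is monotone and nonexpansive.
\item[(b)] If $(O,\kappa,\beta)$ is admissible and $(\theta,\bar x)\in O\cap\gra S$, then $\dist(x,S(\theta))\le\tilde\kappa\|\res(\theta,x)\|$ for $x$ near $\bar x$.
\item[(c)] Under the uniform error bound property, on each compact subset of $\Theta\times\R^n$ the function $\dist(x,S(\theta))$ is bounded by a constant multiple of $\|\res(\theta,x)\|$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) We have $\Phi^{-1}=\Rv_{\gamma\B_\theta}$ and $\Id-2G=(2\Rv_{\gamma\A_\theta}-\Id)\circ(2\Rv_{\gamma\B_\theta}-\Id)$. The latter map is nonexpansive, which gives both properties of $G$.

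(b) Put $y=x-\res(\theta,x)$. Then $(x-y)/\gamma+\B_\theta(y)-\B_\theta(x)\in\A_\theta(y)+\B_\theta(y)$. For $x$ near $\bar x$, we may apply \eqref{eq:eb} at $y$ and obtain $\dist(y,S(\theta))\le\kappa(\beta+1/\gamma)\|x-y\|$.

(c) The same computation now gives the bound on a neighborhood of each point of $\gra S$. Since $S$ has nonempty values, it follows that $\dist(x,S(\theta))$ is locally bounded on $\Theta\times\R^n$. Hence the bound also holds near each point where $\res\ne0$. Compactness concludes the proof.
\end{proof}

\subsection{An error bound is inherited by some linearization}

We start with an isolated zero of a monotone map. The use of the area formula is in the spirit of \cite{AA}.

\begin{lemma}[Volume comparison]\label{lem:vol}
Let $G\colon\R^n\to\R^n$ be monotone and Lipschitz, with $G(0)=0$ and $\liminf_{d\to0}\|G(d)\|/\|d\|\ge1/\mu$ for some $\mu>0$. Every neighborhood of $0$ contains a set of positive measure on which $\jac_G$ exists, is invertible, and satisfies $\|\jac_G^{-1}\|\le3n\mu$.
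\end{lemma}
\begin{proof}
Choose $\nu$ with $\mu<\nu<3\mu/\mathrm e$ and put $\tau=1/(n\nu)$. Let $r>0$ be so small that $\ball(0,\nu r)$ lies in the given neighborhood and $\|d\|\le\nu\|G(d)\|$ on this ball. Let
\[
\Omega=\{d:\|d\|<\nu r,\ \|G(d)\|<r\},
\]
and let $b$ be the volume of $\ball(0,r)$. Lemma~\ref{lem:deg}, with $G'=G-v$, shows that $G(\Omega)$ contains every $v$ with $\|v\|<r$. The map $G+\tau\Id$ is injective by monotonicity, and it sends $\Omega$ into $\ball(0,(1+1/n)r)$. With $P=\jac_G$, the area formula \cite{EG} therefore gives
\begin{equation}\label{eq:area}
\int_\Omega|\det P|\ge b,\qquad\int_\Omega|\det(P+\tau\Id)|\le(1+1/n)^nb\le\mathrm e\,b.
\end{equation}
Where $P$ is invertible, $P^{-1}$ is a monotone matrix, so that
\[
\|(\Id+\tau P^{-1})u\|^2\ge\|u\|^2+\tau^2\|P^{-1}u\|^2\quad\text{for all }u.
\]
All singular values of $\Id+\tau P^{-1}$ are thus at least $1$, and the largest is at least $\tau\|P^{-1}\|$. Consequently $|\det(P+\tau\Id)|\ge\tau\|P^{-1}\|\,|\det P|$.

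If the conclusion failed, then almost everywhere on $\Omega$ either $\det P=0$ or $\|P^{-1}\|>3n\mu$. In both cases $|\det(P+\tau\Id)|\ge(3\mu/\nu)|\det P|$. This contradicts \eqref{eq:area}, because $3\mu/\nu>\mathrm e$.
\end{proof}

\begin{proposition}[Linearized error bound]\label{prop:lin}
Under Assumption~\ref{ass}, there is a set $\Theta_1$ of full measure in $\Theta$ with the following property. If $(O,\kappa,\beta)$ is admissible, $\theta\in\Theta_1$ and $(\theta,\bar x)\in O\cap\gra S$, then some $(N,M)\in\Lin(\theta,\bar x)$ satisfies
\begin{equation}\label{eq:lineb}
ME(\theta)=\{0\},\qquad\dist(d,E(\theta))\le K_0(\kappa,\beta)\|Md\|\quad\text{for all }d\in\R^n.
\end{equation}
Equivalently, $\ker M=E(\theta)$ and $\|M^\dagger\|\le K_0(\kappa,\beta)$.
\end{proposition}
\begin{proof}
Call $(\theta,x)$ \emph{regular} if \eqref{eq:ae} holds there for both $\res$ and $\B$. Let $\Theta_1$ be the set of $\theta$ such that $(\theta,x)$ is regular for almost every $x$. It has full measure by Fubini's theorem.

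Fix $\theta\in\Theta_1$, write $S=S(\theta)$ and $E=E(\theta)$, and take $\Phi,G$ from Lemma~\ref{lem:res}(a). The set $\Gamma=G^{-1}(0)=\Phi(S)$ is closed and convex. Let $F$ be its direction space and $\Pi$ the orthogonal projection onto $F$. As $\Phi$ is a homeomorphism from $S$ onto $\Gamma$, invariance of domain gives $\dim E=\dim F$ and $\Phi(\ri S)=\ri\Gamma$.

The map $\Lin$ is locally bounded with closed graph, and \eqref{eq:lineb} is a closed condition on $M$. It is therefore enough to treat a dense set of points $\bar x$. Both $\res(\theta,\cdot)$ and $(\Id-\Pi)\Phi$ are constant on $S$. By Lemma~\ref{lem:flat}, we may assume that $\bar x\in\ri S$ and
\begin{equation}\label{eq:generic}
ME=\{0\}\ \text{ for all }(N,M)\in\Lin(\theta,\bar x),\qquad(\Id+\gamma Z)E\subset F\ \text{ for all }[W\ Z]\in\J_\B(\theta,\bar x).
\end{equation}

Let $\bar w=\Phi(\bar x)$ and $\mu=(1+\gamma\beta)\tilde\kappa$. Near $\bar x$, the map $\Phi$ is $(1+\gamma\beta)$-Lipschitz. Since $\Gamma\subset\bar w+F$, Lemma~\ref{lem:res}(b) gives, for small $d$,
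\[
\|d-\Pi d\|\le\dist(\bar w+d,\Gamma)\le\mu\|G(\bar w+d)\|.
\]
There is $\delta>0$ such that $\bar w+f\in\Gamma$ whenever $f\in F$ and $\|f\|\le\delta$. For such $f$, monotonicity yields $\langle G(\bar w+d),f\rangle\le\langle G(\bar w+d),d\rangle\le\|d\|^2$. Hence $\|\Pi G(\bar w+d)\|\le\|d\|^2/\delta$. The monotone Lipschitz map $\widehat G(d)=G(\bar w+d)+\Pi d/\mu$ thus satisfies
\[
\|\widehat G(d)\|^2\ge\frac{\|d-\Pi d\|^2+\|\Pi d\|^2}{\mu^2}-\frac{2\|d\|^3}{\mu\delta}=\frac{\|d\|^2}{\mu^2}-\frac{2\|d\|^3}{\mu\delta}
\]
for small $d$, and Lemma~\ref{lem:vol} applies to it.

Since $\Phi$ maps null sets to null sets, we obtain regular points $(\theta,x_k)\to(\theta,\bar x)$ at which $P_k=\jac_G(\Phi(x_k))$ exists and $\|(P_k+\Pi/\mu)^{-1}\|\le3n\mu$. Differentiate $\res(\theta,\cdot)=G\circ\Phi$ at $x_k$ and pass to a subsequence. In the limit we find $(N,M)\in\Lin(\theta,\bar x)$, $[W\ Z]\in\J_\B(\theta,\bar x)$ with $Z$ monotone, and a matrix $P$ such that
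\[
M=PY,\qquad Y=\Id+\gamma Z,\qquad\|g\|\le3n\mu\|(P+\Pi/\mu)g\|\quad\text{for all }g.
\]
We have $\|Yd\|\ge\|d\|$ for all $d$. By \eqref{eq:generic} and equality of dimensions, $YE=F$, and so $PF=ME=\{0\}$. Given $d$, write $Yd=Yd'+g$ with $d'\in E$ and $g\perp F$. Then $(P+\Pi/\mu)g=Pg=Md$, and
\[
\dist(d,E)\le\|d-d'\|\le\|g\|\le3n\mu\|Md\|=K_0(\kappa,\beta)\|Md\|.\qedhere
\]
\end{proof}

\subsection{An error bound implies the existence of path differentiable selections}

This subsection does not use monotonicity. Induction on the dimension and barycentric averaging are familiar from the theory of Lipschitz selections \cite{Shv,FS}. The additional ingredient is the estimate \eqref{eq:equiv} below. It says that if the defining function is nearly translated with velocity $v$, then the selection moves with velocity nearly $v$. This is what gives the chain rule at parameters where the dimension of the set drops.

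\begin{proposition}[Path differentiable selection]\label{prop:sel}
Let $O\subset\R^q$ be open, $L\ge1$, and $\rho\colon O\times\R^n\to[0,\infty)$ path differentiable. Assume that, for each $\theta\in O$, the function $\rho(\theta,\cdot)$ is $L$-Lipschitz, its zero set $Q(\theta)$ is nonempty, compact and convex, and
\begin{equation}\label{eq:rho}
\dist(x,Q(\theta))\le\rho(\theta,x)\quad\text{for all }x\in\R^n.
\end{equation}
Then there is a path differentiable $s\colon O\to\R^n$ with $s(\theta)\in Q(\theta)$ for all $\theta$.
\end{proposition}
\begin{proof}
Take an open ball containing $Q(\bar\theta)$. For $\theta$ near $\bar\theta$, the set $Q(\theta)$ meets this ball by \eqref{eq:rho} and misses its boundary by continuity of $\rho$. Being convex, it lies inside the ball. Thus $Q$ is locally bounded, and \eqref{eq:rho} shows that it is locally Lipschitz for the Hausdorff distance. Put $\Delta(\theta)=\diam Q(\theta)$ and, for $(w,v)\in\R^q\times\R^n$,
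\[
\eta(\theta;w,v)=\max\big\{|\langle\zeta,(w,v)\rangle|:\ \zeta\in\cljac_\rho(\theta,x),\ \dist(x,Q(\theta))\le\Delta(\theta)\big\}.
\]
This function is upper semicontinuous in $\theta$. Locally in $\theta$, it is bounded by a multiple of $\|(w,v)\|$.

We prove the following by induction on $k$, for all $q$ and $L$. If $\dim Q(\theta)\le k$ for all $\theta$, there is a path differentiable selection $s$ such that, for all $\theta,w,v$,
\begin{equation}\label{eq:equiv}
\limsup_{h\downarrow0}\frac{\|s(\theta+hw)-s(\theta)-hv\|}{h}\le c\,\eta(\theta;w,v),
\end{equation}
where $c\ge1$ depends only on $n,k,L$. Steps 1 to 3 construct $s$ on the open set $O_+=\{\Delta>0\}$. For $k=0$ this set is empty and only Step 4 is needed.

\medskip\noindent\emph{Step 1: slicing.}
For $z,u\in\R^n$, define a weight and a disc by
\begin{align*}
\omega(\theta,z,u)&=\max\big\{0,\ \|u\|/2-\rho(\theta,z+u)-\rho(\theta,z-u)\big\},\\
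\mathcal D(z,u)&=\{x\in\ball(z,2\|u\|):\langle x-z,u\rangle=0\}.
\end{align*}
Let $O'$ be the open set $\{\omega>0\}$. Fix $(\theta,z,u)\in O'$ and write $Q=Q(\theta)$, $\mathcal D=\mathcal D(z,u)$. By \eqref{eq:rho} there are $a_+,a_-\in Q$ with
\[
\|a_+-(z+u)\|+\|a_--(z-u)\|<\|u\|/2.
\]
These two points lie in $\ball(z,2\|u\|)$, on opposite sides of the hyperplane $z+u^\perp$, at distance at least $\|u\|/2$ from it. Moreover,
\begin{equation}\label{eq:supp}
0<\|u\|\le\Delta(\theta),\qquad\dist(z,Q)\le\|u\|/4,\qquad\dist(z\pm u,Q)\le\Delta(\theta).
\end{equation}
In particular $Q\cap\mathcal D$ is nonempty, compact, convex, and of dimension at most $k-1$.

Let $y\in Q$ and $\delta=\dist(y,\mathcal D)$. Lemma~\ref{lem:cap} gives $y_1\in Q\cap\ball(z,2\|u\|)$ with $\|y-y_1\|\le3\delta$, so $y_1$ is within $4\delta$ of the hyperplane. Join $y_1$ to whichever of $a_\pm$ lies on the other side. This segment is contained in $Q\cap\ball(z,2\|u\|)$ and has length at most $4\|u\|$. It meets the hyperplane after a fraction at most $8\delta/\|u\|$ of its length. Hence $\dist(y,Q\cap\mathcal D)\le35\delta$. Taking for $y$ the projection onto $Q$ of an arbitrary point $x$, we obtain
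\[
\dist(x,Q\cap\mathcal D)\le\rho'(\theta,z,u,x):=36\big(\rho(\theta,x)+\dist(x,\mathcal D(z,u))\big).
\]
The last distance is semialgebraic and locally Lipschitz on $\{u\ne0\}$. Thus $\rho'$ satisfies the hypotheses on the parameter set $O'$, with $k-1$ in place of $k$ and $36(L+1)$ in place of $L$. Let $s'(\theta,z,u)\in Q(\theta)\cap\mathcal D(z,u)$ be the selection given by induction, and let $c'$ be its constant.

The function $\dist(x,\mathcal D(z,u))$ is unchanged when $x$ and $z$ are translated together. Also, $Q\cap\mathcal D\subset Q$. By the sum rule for Clarke gradients, the function $\eta'$ associated with $\rho'$ satisfies $\eta'((\theta,z,u);(w,v,0),v)\le36\,\eta(\theta;w,v)$. Therefore, on $O'$,
\begin{equation}\label{eq:sprime}
\limsup_{h\downarrow0}\frac{\|s'(\theta+hw,z+hv,u)-s'(\theta,z,u)-hv\|}{h}\le36c'\,\eta(\theta;w,v).
\end{equation}

\medskip\noindent\emph{Step 2: averaging.}
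Let $\theta\in O_+$ and $\Delta=\Delta(\theta)$. If $z_0\pm u_0$ are the endpoints of a diameter of $Q(\theta)$, then $\omega(\theta,z_0,u_0)=\Delta/4$. Hence $\omega(\theta,z,u)\ge\Delta/8$ when $\|z-z_0\|$ and $\|u-u_0\|$ are at most $\Delta/(40L)$. Together with \eqref{eq:supp}, this gives a constant $c_1=c_1(n,L)$ with
\begin{equation}\label{eq:mass}
\int\omega(\theta,z,u)^2\,dz\,du\ge\Delta^{2n+2}/c_1,\qquad\operatorname{vol}\{(z,u):\omega(\theta,z,u)>0\}\le c_1\Delta^{2n}.
\end{equation}
Let $\phi=\omega^2s'$ on $O'$ and $\phi=0$ elsewhere. This map is continuous, because $Q$ is locally bounded. Define
\[
s(\theta)=\frac{\int\phi(\theta,z,u)\,dz\,du}{\int\omega(\theta,z,u)^2\,dz\,du}\qquad(\theta\in O_+).
\]
Then $s(\theta)\in Q(\theta)$ by convexity.

Restrict $\theta$ to a small ball. Both integrands then vanish for $(z,u)$ outside a fixed compact set. By \eqref{eq:sprime}, there is a constant $L'$ such that, for all $z,u,w,v$,
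\begin{equation}\label{eq:phi}
\limsup_{h\downarrow0}\frac{\|\phi(\theta+hw,z+hv,u)-\phi(\theta,z,u)\|}{h}\le L'\,\omega(\theta,z,u)\,\|(w,v)\|.
\end{equation}
This also holds where $\omega=0$, since the numerator is then $O(h^2)$. By \eqref{eq:dini}, the maps $\phi(\cdot,z,u)$ have a common Lipschitz constant. Each is path differentiable on the open set where $\omega>0$, and by \eqref{eq:phi} its Clarke Jacobian is $\{0\}$ elsewhere. So each is path differentiable. Lemma~\ref{lem:int}, applied to both integrals, shows that $s$ is path differentiable on $O_+$.

\medskip\noindent\emph{Step 3: the estimate on $O_+$.}
Fix $\theta\in O_+$ and $(w,v)$, and write $\eta=\eta(\theta;w,v)$. As functions of $(z,u)$, put
\[
\omega_h=\omega(\theta+hw,z+hv,u),\qquad e_h=s'(\theta+hw,z+hv,u)-s(\theta)-hv,
\]
with the convention $\omega_h^2e_h=0$ where $\omega_h=0$. We have $\int\omega_0^2e_0=0$. Translating the integration variable $z$ therefore gives
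\[
\frac{s(\theta+hw)-s(\theta)-hv}{h}=\frac{1}{\int\omega_h^2}\int\frac{\omega_h^2e_h-\omega_0^2e_0}{h}.
\]
Where $\omega_0=0$, the last integrand tends to $0$. Where $\omega_0>0$, we have $\omega_0\le\Delta$ and $\|e_0\|\le\Delta$. There, the last inequality in \eqref{eq:supp} gives $\limsup_{h\downarrow0}|\omega_h-\omega_0|/h\le2\eta$. Using \eqref{eq:sprime}, we get
\[
\limsup_{h\downarrow0}\frac{\|\omega_h^2e_h-\omega_0^2e_0\|}{h}\le(4+36c')\Delta^2\eta.
\]
By \eqref{eq:phi} and \eqref{eq:dini}, these quotients are uniformly bounded for small $h$, and they are supported in a fixed compact set. The reverse Fatou lemma and \eqref{eq:mass} yield \eqref{eq:equiv} with $c=c_1^2(4+36c')$.

\medskip\noindent\emph{Step 4: singletons.}
If $\Delta(\theta)=0$, let $s(\theta)$ be the only point of $Q(\theta)$. The Hausdorff continuity of $Q$ makes $s$ continuous at such a $\theta$. With $x_h=s(\theta+hw)$, we have
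\[
\|x_h-hv-s(\theta)\|\le\rho(\theta,x_h-hv)=\rho(\theta,x_h-hv)-\rho(\theta+hw,x_h)\le h\big(\eta(\theta;w,v)+o(1)\big),
\]
by \eqref{eq:rho} and Lebourg's mean value theorem \cite{Cla}. So \eqref{eq:equiv} holds on all of $O$. Taking $v=0$ shows that $s$ is locally Lipschitz. Apply \eqref{eq:equiv} at points of differentiability, then take limits and convex combinations. As $\eta$ is upper semicontinuous,
\begin{equation}\label{eq:clarke}
\|Jw-v\|\le c\,\eta(\theta;w,v)\quad\text{for all }J\in\cljac_s(\theta).
\end{equation}

Finally, let $\theta(t)$ be an absolutely continuous curve and $x(t)=s(\theta(t))$. For almost every $t$ with $\theta(t)\in O_+$, the chain rule for $\cljac_s$ holds by Step 2. At the other times, $\eta(\theta(t);\cdot,\cdot)$ involves only $\cljac_\rho(\theta(t),x(t))$. Since $\rho$ is path differentiable and vanishes along $(\theta(t),x(t))$, we have $\eta(\theta(t);\dot\theta(t),\dot x(t))=0$ for almost every such $t$. Then \eqref{eq:clarke} gives $J\dot\theta(t)=\dot x(t)$ for all $J\in\cljac_s(\theta(t))$. Hence $s$ is path differentiable on $O$.
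\end{proof}

\subsection{Inclusions with an error bound have path differentiable solutions}

An \emph{invariant output} is a path differentiable map $\ell\colon\Theta\times\R^n\to\R^m$ such that $\ell(\theta,\cdot)$ takes a single value $\ys(\theta)$ on each $S(\theta)$. An example is the primal part of a primal-dual solution when only the multipliers are nonunique. Fix a conservative Jacobian $\J_\ell$ and a threshold $K$. For a set-valued map $X$ with $X(\theta)\subset S(\theta)$, define
\begin{equation}\label{eq:adj}
\J^X(\theta)=\left\{C+\Lambda N\ :\ \begin{array}{l}x\in X(\theta),\ (N,M)\in\Lin(\theta,x),\ [C\ D]\in\J_\ell(\theta,x),\\[2pt] \Lambda\in\R^{m\times n},\ \Lambda M=D,\ \|\Lambda\|\le K(\theta,x)\|D\|\end{array}\right\}.
\end{equation}

\begin{lemma}[Solvability of the adjoint equation]\label{lem:adj}
Let Assumption~\ref{ass} and the error bound property hold. If $X$ is locally bounded, with nonempty values and closed graph, then so is $\J^X$.
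\end{lemma}
\begin{proof}
Local boundedness and closedness follow from those of $X$, $\Lin$ and $\J_\ell$, and from the continuity of $K$. Given $\theta$, choose $\theta_k\to\theta$ in the set $\Theta_1$ of Proposition~\ref{prop:lin}, and $x_k\in X(\theta_k)$. We may assume that $x_k\to x\in X(\theta)$. Let $(O,\kappa,\beta)$ be admissible with $(\theta,x)\in O$ and $K_0(\kappa,\beta)\le K(\theta,x)$.

For large $k$, Proposition~\ref{prop:lin} gives $(N_k,M_k)\in\Lin(\theta_k,x_k)$ with $\ker M_k=E(\theta_k)$ and $\|M_k^\dagger\|\le K(\theta,x)$. Lemma~\ref{lem:flat} gives $[C_k\ D_k]\in\J_\ell(\theta_k,x_k)$ with $D_k$ vanishing on $E(\theta_k)$. Then $\Lambda_k=D_kM_k^\dagger$ satisfies $\Lambda_kM_k=D_k$ and $\|\Lambda_k\|\le K(\theta,x)\|D_k\|$. A subsequential limit provides an element of $\J^X(\theta)$.
\end{proof}

\begin{theorem}[Path differentiability under an error bound]\label{thm:main}
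Let Assumption~\ref{ass} hold, with any $\gamma>0$ and any conservative Jacobians $\J_T,\J_\B$. Suppose that \eqref{eq:P} has the error bound property, and let $K$ be a threshold.
\begin{enumerate}
\item[(i)] If $S(\theta)=\{\xs(\theta)\}$ for all $\theta$, then $\xs$ is path differentiable on $\Theta$, with conservative Jacobian
\begin{equation}\label{eq:formula}
\theta\rightrightarrows\big\{M^{-1}N:\ (N,M)\in\Lin(\theta,\xs(\theta)),\ M\text{ invertible},\ \|M^{-1}\|\le K(\theta,\xs(\theta))\big\}.
\end{equation}
In particular, this set is never empty.
\item[(ii)] If the error bound property is uniform, there is a path differentiable $\sigma\colon\Theta\times\R^n\to\R^n$ with
\[
\sigma(\theta,z)\in S(\theta)\ \text{ for all }z,\qquad\sigma(\theta,z)=z\ \text{ for }z\in S(\theta).
\]
Thus each $(\bar\theta,\bar x)\in\gra S$ lies on the path differentiable branch $\sigma(\cdot,\bar x)$. For every invariant output, $\ys$ is path differentiable, and $\J^X$ is conservative for $\ys$ whenever $X$ is a locally Lipschitz single-valued selection of $S$.
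\item[(iii)] Let $\ell$ be an invariant output, and suppose that $T,\B,\ell,\J_T,\J_\B,\J_\ell$ are semialgebraic. Let $X\subset S$ be any locally bounded map with nonempty values and closed graph. Then $\ys$ is path differentiable and $\J^X$ is conservative for it.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $(\theta(t),x(t))$ be an absolutely continuous curve in $\gra S$. Since $\res$ vanishes along it, for almost every $t$ we have $M\dot x=N\dot\theta$ for all $(N,M)\in\Lin(\theta(t),x(t))$. Hence, for almost every $t$,
\begin{equation}\label{eq:chain}
\tfrac{d}{dt}\ys(\theta(t))=C\dot\theta+D\dot x=(C+\Lambda N)\dot\theta
\end{equation}
for all such $(N,M)$, all $[C\ D]\in\J_\ell(\theta(t),x(t))$, and all $\Lambda$ with $\Lambda M=D$. Combined with Lemma~\ref{lem:adj}, this shows that $\J^X$ is conservative for $\ys$ whenever $X$ is a locally Lipschitz selection of $S$.

\medskip\noindent\emph{Proof of (i).}
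The set \eqref{eq:formula} is $\J^S$ for $\ell(\theta,x)=x$ and $\J_\ell=\{[0\ \Id]\}$. So it suffices to show that $\xs$ is locally Lipschitz. Fix $\bar\theta$ and take the corresponding maps $\Phi,G$ from Lemma~\ref{lem:res}(a). The only zero of $G$ is $\bar w=\Phi(\xs(\bar\theta))$. As $\theta\to\bar\theta$, the maps $\res(\theta,\Phi^{-1}(\cdot))$ converge to $G$ locally uniformly. By Lemma~\ref{lem:deg}, they eventually have a zero in any given ball around $\bar w$. Thus $\xs$ is continuous.

Take an admissible triple around $(\bar\theta,\xs(\bar\theta))$ and a local Lipschitz constant $L$ of $\res$. For each $\theta$ near $\bar\theta$ and all $\theta'$ close enough to $\theta$, continuity and Lemma~\ref{lem:res}(b) give
\[
\|\xs(\theta')-\xs(\theta)\|\le\tilde\kappa\|\res(\theta,\xs(\theta'))-\res(\theta',\xs(\theta'))\|\le\tilde\kappa L\|\theta'-\theta\|.
\]
We conclude by \eqref{eq:dini}.

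\medskip\noindent\emph{Proof of (ii).}
It remains only to construct $\sigma$. The sets $S(\theta)$ are convex, so both required properties survive gluing by a smooth, locally finite partition of unity. We may therefore work on an open set $O$ with compact closure in $\Theta\times\R^n$. As in the parametrization theorems of \cite[Chapter 9]{AF}, we intersect $S(\theta)$ with a ball around $z$ whose radius is at least $2\dist(z,S(\theta))$.

By Lemma~\ref{lem:res}(c), there is $\kappa_1$ such that $r(\theta,z)=2\kappa_1\|\res(\theta,z)\|$ is such a radius on $O$. Let $\pi$ be the projection onto a fixed closed ball containing $\ball(z,r(\theta,z))$ for all $(\theta,z)\in O$. By the same lemma, there is $\kappa_2>0$ with
\[
\dist(x,S(\theta))\le\rho_0(\theta,x):=\|x-\pi(x)\|+\kappa_2\|\res(\theta,\pi(x))\|
\]
for all $x\in\R^n$ and $(\theta,z)\in O$. Define
\[
\rho(\theta,z,x)=4\rho_0(\theta,x)+3\max\{0,\|x-z\|-r(\theta,z)\}.
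\]
This function is path differentiable, and Lipschitz in $x$ uniformly on $O$. Its zero set in $x$ is the nonempty compact convex set $Q(\theta,z)=S(\theta)\cap\ball(z,r(\theta,z))$. Lemma~\ref{lem:cap}, applied to the projection of $x$ onto $S(\theta)$, gives $\dist(x,Q(\theta,z))\le\rho(\theta,z,x)$. Proposition~\ref{prop:sel} now provides a path differentiable selection $\sigma$ of $Q$. If $z\in S(\theta)$, then $r(\theta,z)=0$ and $\sigma(\theta,z)=z$.

\medskip\noindent\emph{Proof of (iii).}
We use a stratification argument of the kind found in \cite{DD,Pau}; the semialgebraic tools are in \cite{Cos}. The map $\ys$ is semialgebraic. It is continuous because $X$ is locally bounded with closed graph. Let $\J^\infty\supset\J^X$ be defined by \eqref{eq:adj} with $S$ in place of $X$ and with no bound on $\Lambda$. This map is semialgebraic.

We claim that each semialgebraic subset of $\Theta$ has a finite partition into semialgebraic $C^1$ manifolds $\mathcal M$ on which $\ys$ is $C^1$ and
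\begin{equation}\label{eq:strat}
Jw=d(\ys|_{\mathcal M})(\theta)\,w\quad\text{for all }\theta\in\mathcal M,\ J\in\J^\infty(\theta),\ w\text{ tangent to }\mathcal M\text{ at }\theta.
\end{equation}
We argue by induction on the dimension of the subset. First partition it into manifolds on which $\ys$ is $C^1$. On one of them, $\mathcal M$, let $\mathcal M'$ be the semialgebraic set of points where \eqref{eq:strat} fails.

Suppose that $\mathcal M'$ has nonempty interior in $\mathcal M$. By semialgebraic choice, select $x,N,M,C,D,\Lambda$ witnessing the failure, as semialgebraic functions of $\theta\in\mathcal M'$. They are $C^1$ on some nonempty open subset of $\mathcal M$ contained in $\mathcal M'$. Along any $C^1$ curve $\theta(t)$ in this subset, \eqref{eq:chain} applies with $x(t)=x(\theta(t))$. Both of its sides are continuous, so it holds for every $t$. This contradicts the choice of the witnesses. Hence $\dim\overline{\mathcal M'}<\dim\mathcal M$. Keep $\mathcal M\setminus\overline{\mathcal M'}$ and apply the induction hypothesis to $\mathcal M\cap\overline{\mathcal M'}$. This proves the claim.

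Apply the claim to $\Theta$. A segment in $\Theta$ meets each manifold in finitely many points and intervals. On these intervals, \eqref{eq:strat} and Lemma~\ref{lem:adj} bound the derivative of $\ys$ by a local bound of $\J^X$. Since $\ys$ is continuous, it is locally Lipschitz.

Now let $\theta(t)$ be absolutely continuous. For almost every $t$, both $\theta$ and $\ys\circ\theta$ are differentiable at $t$, and $t$ is not isolated among the times spent in the manifold $\mathcal M$ containing $\theta(t)$. Computing derivatives along those times shows that $\dot\theta(t)$ is tangent to $\mathcal M$ and that $\frac{d}{dt}\ys(\theta(t))=d(\ys|_{\mathcal M})(\theta(t))\dot\theta(t)$. By \eqref{eq:strat} and Lemma~\ref{lem:adj}, $\J^X$ is conservative.
\end{proof}

\begin{remark}[The strongly monotone case]
If the sum $\A_\theta+\B_\theta$ is $\alpha$-strongly monotone, then \eqref{eq:eb} holds everywhere with $\kappa=1/\alpha$. Suppose further that $\A_\theta$ and $\B_\theta$ have monotonicity moduli $\alpha_1,\alpha_2\ge0$ with $\alpha_1+\alpha_2>0$, and that $\J_T,\J_\B$ are the Clarke Jacobians. The inequalities
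\[
\langle Vz,z\rangle\ge(1+\gamma\alpha_1)\|Vz\|^2,\qquad\langle Zd,d\rangle\ge\alpha_2\|d\|^2
\]
hold for classical Jacobians and pass to limits and convex combinations. If $Md=0$, then $d=Vz$ with $z=d-\gamma Zd$, so $(\alpha_1+\alpha_2)\|d\|^2\le0$. Thus every $M$ is invertible. By compactness the inverses are locally bounded, and a large enough threshold discards nothing in \eqref{eq:formula}. We recover the formula of \cite{BPS}, for every $\gamma>0$ and without a global Lipschitz constant for $\B_\theta$.
\end{remark}

\section{Path differentiation of solutions to convex optimization problems}\label{sec:opt}

\subsection{Solutions of problems with quadratic growth}

Let $\varphi_\theta=f_\theta+g_\theta$, where $f_\theta\colon\R^n\to\R$ is convex and differentiable and $g_\theta$ is closed, convex and proper. Minimizing $\varphi_\theta$ is the instance of \eqref{eq:P} with $\A_\theta=\partial g_\theta$ and $\B_\theta=\nabla f_\theta$.

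\begin{theorem}[Path differentiability: quadratic growth]\label{thm:growth}
Assume that $\nabla f_\theta(x)$ and $\operatorname{prox}_{\gamma g_\theta}(x)$ are path differentiable in $(\theta,x)$ for some $\gamma>0$, and that each $\varphi_\theta$ has a minimizer. Suppose that each point of $\gra S$ has a neighborhood in $\Theta\times\R^n$ on which, for some $\alpha>0$,
\[
\varphi_\theta(x)-\min\varphi_\theta\ge\tfrac\alpha2\dist(x,S(\theta))^2.
\]
Then the conclusions of Theorem~\ref{thm:main}(ii) hold. If the minimizer is unique, it is path differentiable with conservative Jacobian \eqref{eq:formula}.
\end{theorem}
\begin{proof}
For $v\in\partial\varphi_\theta(x)$, convexity gives $\varphi_\theta(x)-\min\varphi_\theta\le\|v\|\dist(x,S(\theta))$. The uniform error bound property follows, with $\kappa=2/\alpha$.
\end{proof}

The counterexample $h$ to contractivity in \cite[Section 4.2]{BPS} is convex, semialgebraic, $C^{1,1}$, and has quadratic growth around its unique minimizer. Theorem~\ref{thm:growth} thus applies to $h(P_\theta x-b_\theta)$ for any path differentiable $P_\theta,b_\theta$ with $P_\theta$ invertible. Here is a simpler example.

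\begin{example}[Singular matrices at every parameter]\label{ex:three}
Let $a_1,a_2,a_3\in\R^2$ be unit vectors at mutual angles $2\pi/3$. For $\theta\in\R^2$, let $g_\theta=0$ and
\[
f_\theta(x)=\frac12\sum_{i=1}^3\max\{0,\langle a_i,x-\theta\rangle\}^2\ \ge\ \frac18\|x-\theta\|^2.
\]
On an open cone with vertex $\xs(\theta)=\theta$, the Hessian of $f_\theta$ is the singular matrix $a_1a_1^\top$. So, at every $\theta$, the problem has a singular limiting linearization and is not strongly regular. With Clarke Jacobians, $N=M$ in \eqref{eq:NM}, and \eqref{eq:formula} returns exactly $\{\Id\}$.
\end{example}

\subsection{Beyond error bounds?}

\begin{proposition}[Necessity under additive perturbations]\label{prop:nec}
Suppose that the inclusion $b\in\A_\theta(x)+\B_\theta(x)$, with parameter $(\theta,b)$ in an open subset of $\R^p\times\R^n$, satisfies Assumption~\ref{ass} and has a unique solution $\xs(\theta,b)$. Then $\xs$ is path differentiable if and only if the error bound property holds.
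\end{proposition}
\begin{proof}
Sufficiency is Theorem~\ref{thm:main}(i). Conversely, let $\xs$ be $L$-Lipschitz on a ball of radius $2\varepsilon$, and let $(\theta,b)$ lie in the concentric ball of radius $\varepsilon$. Take $v\in\A_\theta(x)+\B_\theta(x)-b$ with $\|x-\xs(\theta,b)\|\le L\varepsilon$. If $\|v\|\le\varepsilon$, then $x=\xs(\theta,b+v)$, so $\|x-\xs(\theta,b)\|\le L\|v\|$. If $\|v\|>\varepsilon$, this inequality is immediate.
\end{proof}

\begin{proposition}[Sharpness]\label{prop:sharp}
Each of the following occurs for a problem satisfying Assumption~\ref{ass} with $\A_\theta=0$ and $\B_\theta$ the gradient of a convex function.
\begin{enumerate}
\item[(a)] For a given $\varepsilon>0$, the map $\B$ is $C^1$, the solution is unique and Lipschitz, and $\|x-\xs(\theta)\|\le2\|\B_\theta(x)\|^{1/(1+\varepsilon)}$ everywhere, but $\xs$ is not path differentiable.
\item[(b)] Each $\B_\theta$ is strongly monotone, so that \eqref{eq:eb} holds with a constant depending on $\theta$, but $\xs$ is not locally Lipschitz.
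\item[(c)] The uniform error bound property holds, but \eqref{eq:formula} without the bound on $\|M^{-1}\|$ is an unbounded set, even for Clarke Jacobians.
\item[(d)] The uniform error bound property holds, but the solution of minimal norm is not locally Lipschitz.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) Let $\Theta=(0,1)$, and let $\Sigma\subset[0,1]$ be a Cantor set of positive measure containing $0$ and $1$. Put $\psi=0$ on $\Sigma$ and $\psi(\theta)=(\theta-a)(b-\theta)/(b-a)$ on each gap $(a,b)$. Then $\psi$ is $1$-Lipschitz and $\psi^{1+\varepsilon}$ is $C^1$. Let $\B_\theta(x)=x|x|^\varepsilon-\psi(\theta)^{1+\varepsilon}$, so that $\xs=\psi$. The H\"older bound follows from $\big|x|x|^\varepsilon-y|y|^\varepsilon\big|\ge2^{-\varepsilon}|x-y|^{1+\varepsilon}$. Every neighborhood of a point of $\Sigma$ contains a whole gap, so $\cljac_\psi=[-1,1]$ on $\Sigma\cap\Theta$. By \eqref{eq:ae}, $\psi$ is not path differentiable.

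(b) Let $\psi(\theta)=\theta^2\sin(\theta^{-2})$, $\psi(0)=0$, and
\[
\B_\theta(x)=\operatorname{sign}(x)\max\{0,|x|-\theta^2\}+\theta^2(x-\psi(\theta)).
\]
The first term is semialgebraic and locally Lipschitz, and the second is $C^1$. We have $\B_0=\Id$, and $\B_\theta$ is $\theta^2$-strongly monotone for $\theta\ne0$. The solution is $\psi$, which is not Lipschitz near $0$.

(c) Let $\B_\theta(x)$ be the median of the three numbers $x,2x,\theta$. Then $|\B_\theta(x)|\ge|x|$ and $\xs=0$. The set $\cljac_\B(0,0)$ contains $[1-t\ \ t]$ for $0<t\le1$, which gives $M^{-1}N=-(1-t)/t$.

(d) For $\theta,x\in\R^2$, let
\[
f_\theta(x)=\tfrac12\max\{0,1-x_2\}^2+\tfrac12\max\{0,1+\theta_2-\theta_1x_1-x_2\}^2.
\]
Increasing $x_2$ until both terms vanish shows that $f_\theta(x)\ge\frac12\dist(x,S(\theta))^2$. The minimal norm solution is $(0,1)$ for $\theta=(t,0)$, and it is $(t,1)$ for $\theta=(t,t^2)$.
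\end{proof}

Part (d) shows that the orthogonal projection onto $S(\theta)$ cannot serve as the map $\sigma$ of Theorem~\ref{thm:main}(ii).

\section{Applications to primal-dual problems}\label{sec:app}

\subsection{Differentiating the solutions of degenerate polyhedral problems}

A set-valued map is \emph{polyhedral} if its graph is a finite union of convex polyhedra. For such maps the error bound property is automatic.

\begin{theorem}[Path differentiability: polyhedral case]\label{thm:poly}
Let $\A_\theta=\A$ be maximal monotone and polyhedral. Let $\B_\theta=\B_0-b(\theta)$, where $\B_0$ is monotone, continuous and piecewise affine, and $b$ is path differentiable. Assume that $S(\theta)\neq\emptyset$ on $\Theta$. Then Assumption~\ref{ass} and the error bound property hold for every $\gamma>0$, and every large enough constant is a threshold. Moreover, for large $R$, the map $X(\theta)=S(\theta)\cap\ball(0,R(1+\|b(\theta)\|))$ is locally bounded with nonempty values and closed graph.
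\end{theorem}
\begin{proof}
The resolvent of $\gamma\A$ is Lipschitz and piecewise affine, so Assumption~\ref{ass} holds. The map $\Psi=(\A+\B_0)^{-1}$ is polyhedral. By Robinson's theorem \cite{Rob81}, there is a single $\kappa>0$ with the following property: each $b$ admits $\varepsilon>0$ such that
\[
\Psi(b+v)\subset\Psi(b)+\ball(0,\kappa\|v\|)\quad\text{whenever }\|v\|\le\varepsilon.
\]
Hence \eqref{eq:eb} holds for all $x$ within $\kappa\varepsilon$ of $S(\theta)=\Psi(b(\theta))$. Since $\B_0$ is globally Lipschitz, large constants are thresholds. Hoffman's bound \cite{Hof}, applied to each polyhedron in the graph of $\Psi$, gives $R$ such that $\dist(0,\Psi(b))\le R(1+\|b\|)$ whenever $\Psi(b)\ne\emptyset$. Thus $X$ has nonempty values, and its other two properties are clear.
\end{proof}

\begin{example}[Quadratic programs without constraint qualification]
Minimize $\frac12\langle Hx,x\rangle+\langle c_\theta,x\rangle$ subject to $Px\le d_\theta$, where $H$ is symmetric positive semidefinite and $c_\theta,d_\theta$ are semialgebraic and locally Lipschitz in $\theta$. Assume only that there is a unique minimizer $\xs(\theta)$ for each $\theta$. The optimality system in $(x,\lambda)$ has the form treated in Theorem~\ref{thm:poly}, with $\A$ the normal cone operator of $\{\lambda\ge0\}$ and
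\[
\B_\theta(x,\lambda)=(Hx+P^\top\lambda+c_\theta,\ d_\theta-Px).
\]
The map $\ell(\theta,x,\lambda)=x$ is an invariant output. By Theorem~\ref{thm:main}(iii) with Clarke Jacobians, the bounded solutions of the adjoint equation $\Lambda M=[\Id\ \ 0]$ give a conservative Jacobian of $\xs$ through \eqref{eq:adj}. It is classical that $\xs$ is piecewise affine in $(c_\theta,d_\theta)$. The theorem adds that the adjoint formula is valid without independence of the active constraints, strict complementarity, or positive definiteness.
\end{example}

\subsection{Differentiating the zero of a sum of two set-valued operators}

Let $\A_\theta$ and $\mathcal C_\theta$ be maximal monotone, with jointly path differentiable resolvents, and suppose that their sum has a unique zero $\xs(\theta)$. The Douglas--Rachford residual
\[
G_\theta(w)=\Rv_{\mathcal C_\theta}(w)-\Rv_{\A_\theta}\big(2\Rv_{\mathcal C_\theta}(w)-w\big)
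\]
is path differentiable, and it is monotone as in Lemma~\ref{lem:res}(a). Its zeros are the points $\xs(\theta)+u$ with $u\in\mathcal C_\theta(\xs(\theta))$ and $-u\in\A_\theta(\xs(\theta))$. They need not be unique, but $\ell(\theta,w)=\Rv_{\mathcal C_\theta}(w)$ is an invariant output with value $\xs(\theta)$. If the equation $G_\theta(w)=0$ has the uniform error bound property, Theorem~\ref{thm:main}(ii), applied to the operators $0$ and $G_\theta$, shows that $\xs$ is path differentiable and provides the formula \eqref{eq:adj}.

\section{Conclusion}\label{sec:conc}

Under an error bound, singular matrices in the generalized Jacobian of a monotone inclusion do not prevent implicit differentiation. For a unique solution, it is enough to test the norm of the inverse of the matrix actually used. Three questions are left open.

\paragraph{Choice of the matrix}
We prove that a matrix passing the test exists, but we give no algorithm for finding it. We also make no claim about the convergence of iterative differentiation, for which \cite{BPV} assumes contractivity.

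\paragraph{Choice of the threshold}
The factor $3n$ in \eqref{eq:K0} comes from Lemma~\ref{lem:vol}. We do not know whether it can be made independent of the dimension.

\paragraph{Choice of the branch}
The map $\sigma$ is defined by nested integrals and is not meant to be computed. The explicit formula \eqref{eq:adj} covers invariant outputs only, since the inclusion does not determine how a branch moves within $S(\theta)$.

\appendix
\section{Appendix}

The first lemma is a standard estimate; compare \cite[Chapter 9]{AF}.

\begin{lemma}\label{lem:cap}
Let $Q\subset\R^n$ be closed and convex, and let $\dist(z,Q)\le r/2$. For every $y\in Q$,
\[
\dist(y,Q\cap\ball(z,r))\le3\dist(y,\ball(z,r)).
\]
\end{lemma}
\begin{proof}
We may assume that $\|y-z\|=r+\delta$ with $\delta>0$. Take $a\in Q$ with $\|a-z\|\le r/2$, and put $t=\delta/(\delta+r/2)$. The point $y'=(1-t)y+ta$ lies in $Q$. It satisfies $\|y'-z\|\le(1-t)(r+\delta)+tr/2=r$ and $\|y'-y\|\le t(\delta+3r/2)\le3\delta$.
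\end{proof}

The second lemma is a special case of the integration theorem of \cite{BLP}. We include a short proof.

\begin{lemma}\label{lem:int}
Let $O\subset\R^q$ be open, $\Xi\subset\R^d$ compact, and $\phi\colon O\times\Xi\to\R^m$ continuous. If the maps $\phi(\cdot,\xi)$ are path differentiable with a common Lipschitz constant, then $\int_\Xi\phi(\cdot,\xi)\,d\xi$ is path differentiable.
\end{lemma}
\begin{proof}
We may take $m=1$. For a locally Lipschitz $f$, the upper and lower limits of $(f(y+hw)-f(y))/h$ as $y\to x$ and $h\downarrow0$ are the maximum and minimum of $\cljac_f(x)w$; see \cite{Cla}. So $f$ is path differentiable if and only if, for each absolutely continuous curve $c$, these two limits agree at $(x,w)=(c(t),\dot c(t))$ for almost every $t$.

Fix $c$. For $f=\phi(\cdot,\xi)$ the two limits are measurable in $(t,\xi)$, because they can be computed with rational $y$ and $h$. By Fubini's theorem, for almost every $t$ they agree for almost every $\xi$. For such $t$, dominated convergence shows that they also agree for the integral.
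\end{proof}

\end{document}
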